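# SHARP LAST-ITERATE CRITICALITY RATES FOR INEXACT RIEMANNIAN PROXIMAL SHUFFLING WITH VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the Kurdyka–Łojasiewicz (KL) property, variance-reduced proximal shuffling on a compact manifold visits an $\varepsilon$-critical point within $O(\varepsilon^{-1})$ epochs. We ask how many epochs pass before *every* later iterate is $\varepsilon$-critical. In the worst case over KL exponents, the answer has order $\varepsilon^{-2}$ in general, $\varepsilon^{-3/2}$ when the limit lies on a smooth identifiable manifold, and $\varepsilon^{-4/3}$ when that limit is also a local minimizer. The last two upper bounds are new. They hold for all permutation sequences and follow from a mean value inequality that applies to general descent methods. We show that none of the three exponents can be lowered, even for polynomial losses, exact subproblem solves, and one fixed data order. In our examples, SVRG, SARAH, SAGA, and SAG spiral around their limit, and the rotation triggers infinitely many spikes in the criticality measure.

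## 1 INTRODUCTION

Sparse principal component analysis and related estimation problems with normalization constraints have the form

$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\qquad F:=\frac1n\sum_{j=0}^{n-1}f_j, \tag{1}$$

with a compact manifold $\mathcal M\subseteq\mathbb R^d$, smooth losses $f_j$, and a convex regularizer $R$. The ManPG method (Chen et al., 2020) treats (1) by proximal steps in tangent spaces. The iRPMS method (Anonymous, 2027) adds shuffling, variance reduction, momentum, and inexact solves.

The KL analysis of iRPMS contains two criticality bounds that do not match. The best of the first $t$ epochs has criticality $O(1/t)$. The last epoch is only known to have criticality $O(t^{-1/(4\theta-2)})$, where $\theta\in(1/2,1)$ is the KL exponent, and this approaches $t^{-1/2}$ as $\theta\to1$. Two lines of work lie behind these bounds.

**KL and last-iterate analyses.** For descent methods, the objective gap is $O(t^{-p})$ with $p=1/(2\theta-1)$ (Attouch & Bolte, 2009; Frankel et al., 2015). KL rates for shuffling appear in Li et al. (2023), Liang & Xu (2025), and Qiu et al. (2025). Inexact tangent solves are covered by Zhang (2026) and Anonymous (2027), the works closest to this one. The nonconvex last-iterate criticality bounds that we know of in this literature are at best the square root of the objective rate. In effect, they allow the whole remaining gap to be spent in one step.

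**Best-iterate analyses.** A trajectory of finite length has summable criticality measures, which gives the $O(1/t)$ bound (Josz et al., 2023; Anonymous, 2027). This argument does not control rare epochs with large criticality.

Table 1: Pathwise guarantees for iRPMS with fixed $n$ and a sufficiently fast-decaying tolerance floor. Here $p=1/(2\theta-1)$.

| Iterate | Assumption at the limit | Criticality | Epochs, worst case in $\theta$ |
|---|---|---|---|
| Best (Anonymous, 2027) | none | $t^{-1}$ | $\varepsilon^{-1}$ |
| Last (Anonymous, 2027) | none | $t^{-p/2}$ | $\varepsilon^{-2}$, shown sharp here |
| Last (this paper) | smooth identifiable manifold | $t^{-p\min\{\theta,2/3\}}$ | $\varepsilon^{-3/2}$, sharp |
| Last (this paper) | the same, and local minimality | $t^{-p\min\{\theta,3/4\}}$ | $\varepsilon^{-4/3}$, sharp |

**The gap and the objective of this paper.** We ask:

(i) Can the last iterate be polynomially worse than the best one on a polynomial problem?

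(ii) When can the square-root bound be improved, and by how much?

**Main contributions.**

*First, a mean value inequality for descent methods.* On a time window where the Hessian is stable, the squared criticality at the center is bounded by a constant times its average. The constant does not depend on the window length or on any condition number, and convexity is not required.

*Second, faster last-iterate rates.* The square root can be replaced by the power $2/3$ on a smooth identifiable manifold, and by $3/4$ at a local minimizer on it, until the best-iterate rate is reached.

*Third, matching polynomial examples.* Each of the powers $1/2$, $2/3$, and $3/4$ is attained by all four standard estimators in cyclic order, for a sequence of KL exponents tending to one. In particular, further smoothness gives no further gain.

Section 2 fixes the setting, Section 3 recalls the algorithm, and Section 4 states the results. The proofs are in the appendices.

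## 2 SETUP AND BASIC FACTS

**Assumption 2.1 (Geometry and regularity).** The set $\mathcal M$ is a compact smooth embedded submanifold with a smooth retraction $\mathrm{Retr}$. Each $f_j$ is $C^1$, with Lipschitz gradient near $\mathcal M$. The function $R$ is convex and Lipschitz.

Write $\partial\Phi=\nabla F+\partial R$. We use the criticality measure of Zhang (2026) and Anonymous (2027),

$$\Theta_*(x):=\min_{\eta\in T_x\mathcal M}\Big(\operatorname{dist}^2\big(0,\partial\Phi(x+\eta)+N_x\mathcal M\big)+\|\eta\|^2\Big)^{1/2}.$$

A point is $\varepsilon$-critical if $\Theta_*(x)\le\varepsilon$. Problem (1) has *KL exponent $\theta$* at $x^*$ if, for some $c>0$ and all $x\in\mathcal M$ near $x^*$,

$$\operatorname{dist}(0,\partial\Phi(x)+N_x\mathcal M)\ge c\,(\Phi(x)-\Phi(x^*))_+^{\theta}. \tag{2}$$

Those two works assume an exponent for the lift $\Phi_0(x,\eta)=\Phi(x+\eta)+\iota_{T\mathcal M}(x,\eta)$ at $(x^*,0)$. Their assumption implies (2), because $(\xi,\xi)\in\partial\Phi_0(x,0)$ whenever $\xi\in\partial\Phi(x)+N_x\mathcal M$.

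A smooth submanifold $\mathcal A\subseteq\mathcal M$ through a critical point $x^*$ is *identifiable* if every sequence $y_t\to x^*$ in $\mathcal M$ with $\operatorname{dist}(0,\partial\Phi(y_t)+N_{y_t}\mathcal M)\to0$ eventually lies in $\mathcal A$ (Drusvyatskiy & Lewis, 2014).

**Definition 2.2 (Type of a critical point).** Every critical point $x^*$ has *type 2*. It has *type 3* if $\Phi|_{\mathcal A}$ is $C^{2,1}$ near $x^*$ for some identifiable $\mathcal A$. It has *type 4* if, in addition, $\Phi|_{\mathcal A}$ is $C^{3,1}$ and has a local minimum at $x^*$. For type $k$ we put $\beta:=1-1/k$.

For smooth $\Phi$ one takes $\mathcal A=\mathcal M$. Partly smooth problems have identifiable manifolds at nondegenerate critical points (Hare & Lewis, 2004). For the $\ell_1$ norm, it suffices that strict complementarity holds and that $\mathcal M$ is transverse to the support subspace of $x^*$.

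## 3 THE iRPMS FRAMEWORK

### 3.1 Update and estimators

Epoch $t$ starts at $x_0^t=\widetilde x^t$, visits the components in any order, and ends at $\widetilde x^{t+1}=x_n^t$. Step $i$ forms a tangent vector $m_i^t$ from a gradient estimator and projected momentum. It then approximately minimizes

$$Q_i^t(\eta):=\langle m_i^t,\eta\rangle+\frac{\|\eta\|^2}{2\alpha}+R(x_i^t+\eta),\qquad \eta\in T_{x_i^t}\mathcal M,$$

up to a dual residual $\Delta_t$. Let $\eta_i^t$ be the computed step and $\widehat\eta_i^t$ the exact minimizer. As in the KL theory of Anonymous (2027), we use full steps, $x_{i+1}^t=\mathrm{Retr}_{x_i^t}(\eta_i^t)$. Put $e_i^t=m_i^t-\operatorname{grad}F(x_i^t)$ and $S_t^2=\sum_i\|\eta_i^t\|^2$, with $S_{-1}=0$.

Our examples use the order $0,\dots,n-1$ and zero momentum. Drop the epoch index and let $P_i$ be the projection onto $T_{x_i}\mathcal M$. Let $x_i'$ be the $i$th point of the preceding epoch, with $x_i'=x_0$ in epoch zero. Then

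$$\begin{aligned}
\text{SVRG:}\quad&m_i=\operatorname{grad}f_i(x_i)-P_i\big(\operatorname{grad}f_i(x_0)-\operatorname{grad}F(x_0)\big),\\
\text{SARAH:}\quad&m_i=\operatorname{grad}f_i(x_i)-P_i\big(\operatorname{grad}f_i(x_{i-1})-m_{i-1}\big),\quad m_0=\operatorname{grad}F(x_0),\\
\text{SAGA, SAG:}\quad&m_i=P_i\Big(\lambda\big(\nabla f_i(x_i)-\nabla f_i(x_i')\big)+\tfrac1n\textstyle\sum_j\nabla f_j(x_j')\Big),
\end{aligned}\tag{3}$$

where $\lambda=1$ for SAGA and $\lambda=1/n$ for SAG.

### 3.2 Descent estimates and shadow points

The following facts are taken from Anonymous (2027, Assumption 3.1, Theorem 4.1, Proposition 4.2, and Lemmas B.1–B.2). By Theorem 4.10 there, they hold for all four estimators, with projected momentum and arbitrary permutations.

**Proposition 3.1 (Known estimates).** *Under Assumption 2.1 and the epochwise estimator condition of that work, let $\alpha$ be sufficiently small and the tolerances bounded. Then the steps are bounded, and there are numbers $E_t\ge0$ and positive constants such that, with $\mathcal L_t=\Phi(\widetilde x^t)+a_0E_t$,*

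$$\mathcal L_{t+1}\le\mathcal L_t-a_1S_t^2-a_2\textstyle\sum_i\|\widehat\eta_i^t\|^2-a_3E_t+C_1\Delta_t, \tag{4}$$

$$\textstyle\sum_i\|e_i^t\|^2+E_{t+1}\le C(E_t+S_t^2),\qquad \Theta_*(x_i^t)\le C(\|\widehat\eta_i^t\|+\|e_i^t\|), \tag{5}$$

$$Q_i^t(\eta_i^t)\le Q_i^t(v)+C\Delta_t\qquad(v\in T_{x_i^t}\mathcal M). \tag{6}$$

**Assumption 3.2 (Trajectory).** Proposition 3.1 applies, and $\Delta_t\le\kappa S_{t-1}^2+\varsigma_t$ with $0\le C_1\kappa<a_1$ and a summable floor $\varsigma_t\ge0$. The iterates converge to a critical point $x^*$.

Convergence is automatic for semialgebraic data, small $\alpha$ and $\kappa$, and $\varsigma_t=O(t^{-r})$ with $r>2$ (Anonymous, 2027, Theorems 4.6 and C.6).

Fix $a_4\in(C_1\kappa,a_1)$ and define

$$V_t:=\mathcal L_t+a_4S_{t-1}^2-\Phi(x^*),\qquad \Theta_t:=\max_{0\le i<n}\Theta_*(x_i^t),$$

$$D_t^2:=S_t^2+S_{t-1}^2+\textstyle\sum_i\|\widehat\eta_i^t\|^2+E_t+\varsigma_t.$$

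Inexact, retracted iterates need not lie on an identifiable manifold. We therefore pass to nearby points that do, using an idea of Drusvyatskiy et al. (2021).

**Lemma 3.3 (Shadow points).** *Under Assumptions 2.1 and 3.2, we have $D_t\to0$, $V_t\to0$, and, for some $a,C>0$,*

$$V_t-V_{t+1}\ge aD_t^2-C\varsigma_t,\qquad \Theta_t\le CD_t,\qquad |V_t-\Phi(\widetilde x^t)+\Phi(x^*)|\le CD_t^2. \tag{7}$$

*There are points $y_t\in\mathcal M$ with*

$$\begin{gathered}\|y_t-\widetilde x^{t+1}\|\le D_t,\qquad |\Phi(y_t)-\Phi(x^*)-V_{t+1}|\le CD_t^2,\\ \operatorname{dist}(0,\partial\Phi(y_t)+N_{y_t}\mathcal M)\le CD_t.\end{gathered} \tag{8}$$

*For types 3 and 4, eventually $y_t\in\mathcal A$ and $\|\operatorname{grad}(\Phi|_{\mathcal A})(y_t)\|\le CD_t$.*

## 4 MAIN THEORETICAL RESULTS

### 4.1 A mean value inequality

The first result does not refer to a particular algorithm. For a symmetric matrix $H$, write $|H|=(H^2)^{1/2}$.

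**Theorem 4.1 (Mean value inequality).** *Let $N$ be a power of two, $b\ge1$, and $\varsigma\ge0$. Let $y_s\in\mathbb R^q$ and $D_s\ge0$ be given for $|s|<N$, and let $\phi$ be $C^2$ near the union $Y$ of all segments $[y_s,y_{s'}]$. Suppose that*

$$\|y_{s+1}-y_s\|\le b(D_s+D_{s+1}),\qquad \|\nabla\phi(y_s)\|\le bD_s, \tag{9}$$

$$\sum_{s<j<s'}D_j^2\le b\big(\phi(y_s)-\phi(y_{s'})+D_s^2+D_{s'}^2+(s'-s)\varsigma\big)\qquad(s<s'). \tag{10}$$

*Suppose also that some symmetric $H$ satisfies, with $A:=|H|+N^{-1}I$,*

$$|\langle(\nabla^2\phi(y)-H)v,v\rangle|\le\tfrac12\langle Av,v\rangle\qquad(y\in Y,\ v\in\mathbb R^q). \tag{11}$$

*Then, for a constant $C$ depending only on $b$ and $q$,*

$$D_0^2\le C\Big(\frac1N\sum_{|s|<N}D_s^2+\varsigma\Big).$$

The proof, in Appendix B, halves the window repeatedly. The average can grow substantially only near the extreme time scales and the reciprocal eigenvalues of $A$. The number of such scales is bounded.

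### 4.2 Last-iterate rates

**Theorem 4.2 (From objective rates to criticality rates).** *Suppose Assumptions 2.1 and 3.2 hold and $x^*$ has type $k$. If $|\Phi(\widetilde x^t)-\Phi(x^*)|=O(t^{-p})$ and $\varsigma_t=O(t^{-p-1})$ for some $p>0$, then*

$$\min_{s\le t}\Theta_s=O\big(t^{-(p+1)/2}\big),\qquad \Theta_t=O\big(t^{-(p+1)/2}+t^{-\beta p}\big).$$

Let $T(\varepsilon)$ be the first epoch from which all iterates are $\varepsilon$-critical.

**Corollary 4.3 (KL rates).** *Suppose Assumptions 2.1 and 3.2 hold, $x^*$ has type $k$, and (2) holds with $\theta\in(1/2,1)$. Put $\bar\theta=\theta$ if $\varsigma_t=0$. If instead $\varsigma_t=O(t^{-r})$ with $r>2$, put $\bar\theta=\max\{\theta,r/(2r-2)\}$. Then*

$$\Theta_t=O\big(t^{-\min\{\bar\theta,\beta\}/(2\bar\theta-1)}\big). \tag{12}$$

*Consequently, $T(\varepsilon)$ is $o(\varepsilon^{-2})$, $o(\varepsilon^{-3/2})$, and $o(\varepsilon^{-4/3})$ for types 2, 3, and 4, respectively.*

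Both results are proved in Appendix C.

*Remark 4.4 (Comparison with existing rates).* For type 2, (12) recovers the rate in Anonymous (2027, Theorem 4.7). For types 3 and 4 it is strictly faster for every $\bar\theta\in(1/2,1)$. When $\bar\theta\le\beta$, it equals the best-iterate rate of Theorem 4.2.

The argument also applies to any convergent sequence satisfying the sufficient-decrease and relative-error conditions of Attouch et al. (2013) for a $C^{2,1}$ or $C^{3,1}$ function. One takes $y_t=x_t$ and $D_t=\|x_t-x_{t-1}\|$. Thus the improved rates hold for gradient descent as well.

### 4.3 Sharpness and scope

**Theorem 4.5 (Polynomial examples).** *Fix $k\in\{2,3,4\}$ and integers $l\ge1$, $n\ge5$, and put $\theta=1-1/(2kl)$. For every sufficiently small $\alpha$, there are an instance of (1) and an initial point with the following properties.*

*(i) The manifold is a product of spheres. The $f_j$ are polynomials whose degrees and coefficients are bounded independently of $\alpha$. The regularizer is zero for $k=3,4$, and is the $\ell_1$ norm of two coordinates for $k=2$.*

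*(ii) With any estimator in (3) and exact solves, the iterates converge to a point $x^*$ of type $k$. Both (1) and $\Phi_0$ have KL exponent $\theta$ there. For $k=2,4$, the limit is a strict local minimizer.*

*(iii) The rate (12) is attained:*

$$\limsup_{t\to\infty}\ t^{\beta/(2\theta-1)}\,\Theta_*(\widetilde x^t)>0.$$

*In particular, $T(\varepsilon)\ge c\,\varepsilon^{-(1-1/(kl))/\beta}$ along a sequence $\varepsilon\to0$.*

Letting $l\to\infty$ shows that the exponents $2$, $3/2$, and $4/3$ cannot be lowered. Since $\theta>\beta$, the last iterate is infinitely often worse than the best one by a power of $t$.

The construction is given in Appendix D. The component Hessians do not commute, so one epoch acts as a gradient step with a slightly nonsymmetric preconditioner. The iterates therefore wind around $x^*$ forever, and their secant directions do not converge. This cannot happen for analytic gradient flows (Kurdyka et al., 2000). The winding repeatedly destabilizes a faster variable, which then jumps.

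*Remark 4.6 (Scope).* The upper bounds hold for every permutation sequence. Their constants depend on the trajectory, and our proof allows exponential dependence on $\dim\mathcal A$. The examples depend on $\alpha$ and use a fixed order. They establish sharpness of the pathwise guarantee. We claim no lower bound for independently and uniformly reshuffled epochs.

## REFERENCES

Anonymous. Complexity and last-iterate convergence of inexact Riemannian proximal momentum shuffling with variance reduction. Submitted to ICLR, 2027.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.

S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 30, 2020.

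D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models. *Math. Program.*, 185, 2021.

D. Drusvyatskiy and A. S. Lewis. Optimality, identifiability, and sensitivity. *Math. Program.*, 147, 2014.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75, 1978.

P. Frankel, G. Garrigos, and J. Peypouquet. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.*, 165, 2015.

W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 11, 2004.

C. Josz, L. Lai, and X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. *SIAM J. Optim.*, 33, 2023.

K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

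G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18, 2018.

X. Li, A. Milzarek, and J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.*, 33, 2023.

Y. Liang and D. Xu. Last-iterate convergence of shuffling momentum gradient method under the Kurdyka–Łojasiewicz inequality. *J. Mach. Learn. Res.*, 26, 2025.

A. I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations*, 23, 1987.

J. Qiu, X. Li, and A. Milzarek. A new random reshuffling method for nonsmooth nonconvex finite-sum optimization. *J. Mach. Learn. Res.*, 26, 2025.

N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

## A PROOF OF THE SHADOW-POINT LEMMA

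The estimates (7) follow from (4), (5), and the choice of $a_4$. Since $V_t$ is bounded below and $\varsigma_t$ is summable, $\sum_tD_t^2<\infty$. Hence $D_t\to0$ and $V_t\to0$.

Let $x,\eta,e,Q$ belong to the last step of epoch $t$, and put $x_+=\widetilde x^{t+1}$. For $y\in\mathcal M$, let $v$ be the projection of $y-x$ onto $T_x\mathcal M$. Compactness and smoothness give $\|y-x-v\|\le C\|y-x\|^2$ and $\|x_+-x-\eta\|\le C\|\eta\|^2$. By Assumption 2.1,

$$\Phi(y)\ge F(x)+Q(v)-\langle e,v\rangle-C\|y-x\|^2,$$

$$\Phi(x_+)\le F(x)+Q(\eta)-\langle e,\eta\rangle+C\|\eta\|^2.$$

Combine these with (6) and the bound $\|e\|^2+\|\eta\|^2+\Delta_t\le CD_t^2$. For some $B$ independent of $t$, we obtain

$$\Phi(y)\ge\Phi(x_+)-B\|y-x_+\|^2-BD_t^2\qquad(y\in\mathcal M).$$

Let $y_t$ minimize $\Phi+2B\|\cdot-x_+\|^2$ over $\mathcal M$. Comparison with $x_+$ gives

$$\|y_t-x_+\|\le D_t,\qquad 0\le\Phi(x_+)-\Phi(y_t)\le2BD_t^2.$$

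By (5), $V_{t+1}$ differs from $\Phi(x_+)-\Phi(x^*)$ by at most $CD_t^2$. Optimality gives $4B(x_+-y_t)\in\partial\Phi(y_t)+N_{y_t}\mathcal M$. This proves (8).

For types 3 and 4, identifiability now yields $y_t\in\mathcal A$ for large $t$. The point $y_t$ then minimizes the same function over $\mathcal A$, so $\|\operatorname{grad}(\Phi|_{\mathcal A})(y_t)\|\le4BD_t$. ∎

## B PROOF OF THE MEAN VALUE INEQUALITY

The iteration over scales is modeled on Campanato's method in elliptic regularity. In B.1 and B.2, the constant $C$ depends only on $b$.

### B.1 Two-point estimates

Write $\|v\|_A^2=\langle Av,v\rangle$. Let $J$ be the sign of $H$, taken to be the identity on $\ker H$. Then $J$ is orthogonal, commutes with $A$, and satisfies $JH=|H|$.

Let $y,y'$ be two of the points $y_s$, with gradients $g,g'$, and put $z=y-y'$. Integrating (11) along the segment gives $g-g'=(H+E)z$, where $|\langle Ev,v'\rangle|\le\frac12\|v\|_A\|v'\|_A$. Together with Taylor's formula, this yields

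$$\|A^{-1/2}(g-g')\|\le\tfrac32\|z\|_A,\qquad \phi(y)-\phi(y')\le\langle g',z\rangle+\tfrac34\|z\|_A^2. \tag{13}$$

Moreover, $\langle g-g',Jz\rangle\ge\langle|H|z,z\rangle-\frac12\|z\|_A^2$. Therefore

$$\|z\|_A^2\le2\langle g-g',Jz\rangle+2\|z\|^2/N. \tag{14}$$

### B.2 Decay at regular scales

A *scale* is a power of two $M$ with $1\le M\le N$. Set

$$G_M^2:=\frac1M\sum_{|s|<M}D_s^2+\varsigma.$$

Then $G_M^2\le2G_{2M}^2$ for $M<N$. By (9) and the Cauchy–Schwarz inequality,

$$\|y_s-y_{s'}\|\le3bMG_M\qquad(|s|,|s'|<M). \tag{15}$$

Let $K\ge2$ be a power of two, to be fixed below. Call $M$ *regular* if $K\le M\le N/K$ and $A$ has no eigenvalue in $[1/(KM),K/M]$. At most $(q+1)(2\log_2K+1)$ scales are irregular, and they include $1$ and $N$.

Fix a regular $M$. Let $P$ be the spectral projector of $A$ for the eigenvalues below $1/(KM)$. Let $M_*$ be the largest scale with $M_*\|AP\|\le1$, so that $M_*\ge KM$. Either $M_*=N$ or $\|AP\|\in(1/(2M_*),1/M_*]$. In both cases $M_*$ is irregular. Abbreviate $G=G_{2M}$ and $G_*=G_{M_*}$.

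Choose $s\in(-2M,-M]$ and $s'\in[M,2M)$ with $D_s^2+D_{s'}^2\le2G^2$. Apply B.1 to $y=y_s$ and $y'=y_{s'}$. By (9), (15), and (14),

$$\|g\|+\|g'\|\le CG,\qquad \|z\|\le CMG,\qquad \|z\|_A^2\le CMG^2.$$

The eigenvalues of $A$ on the range of $I-P$ exceed $K/M$. Hence

$$\|(I-P)z\|\le CK^{-1/2}MG. \tag{16}$$

Next choose $|s_*|<M_*$ with $D_{s_*}\le G_*$, and let $g_*=\nabla\phi(y_{s_*})$. From (14), (15), and $M_*\le N$,

$$\|y-y_{s_*}\|_A^2\le CM_*G_*(G+G_*).$$

Since $\|A^{1/2}P\|\le M_*^{-1/2}$, the first bound in (13) gives $\|P(g-g_*)\|^2\le CG_*(G+G_*)$. The same holds for $g'$. Thus

$$\|Pg\|+\|Pg'\|\le C\big(K^{-1/2}G+K^{1/2}G_*\big). \tag{17}$$

Split the inner products in (13) and (14) along $P$ and $I-P$, which commute with $J$. Using (16), (17), and $\|z\|^2/N\le CMG^2/K$, we find

$$\phi(y)-\phi(y')\le CMG\big(K^{-1/2}G+K^{1/2}G_*\big).$$

Insert this into (10) and divide by $M$. Since $M\ge K$ and $\varsigma\le G_*^2$, Young's inequality gives

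$$G_M^2\le CK^{-1/2}G^2+CK^{3/2}G_*^2.$$

Now fix $K$ large in terms of $b$. Then, for some $C'=C'(b)\ge1$,

$$G_M^2\le\tfrac12G_{2M}^2+C'G_{M_*}^2. \tag{18}$$

### B.3 Completion of the proof

List the irregular scales as $N=M_0>M_1>\dots>M_I=1$, and put $\Gamma_j=\max_{i\le j}G_{M_i}^2$. Downward induction in (18) gives $G_M^2\le2C'\Gamma_j$ for $M_{j+1}<M\le M_j$. One further halving gives $\Gamma_{j+1}\le4C'\Gamma_j$. Therefore

$$D_0^2\le G_1^2\le(4C')^{I}G_N^2,$$

and $I$ is bounded in terms of $b$ and $q$. ∎

## C PROOFS OF THE LAST-ITERATE RATES

### C.1 Hessian stability near a minimum

Near a local minimum, (11) holds on longer windows than Lipschitz continuity of the Hessian alone would give. The lower Hessian bound used below is classical for nonnegative functions; see Fefferman & Phong (1978).

**Lemma C.1.** *Let $\phi\ge0$ be $C^{3,1}$ near $0\in\mathbb R^q$. There is a constant $C$ with the following property. Let $\ell>0$ be small, and let $y_0,y_1,y_2$ be points near $0$ with mutual distances at most $\ell$ and $\phi(y_j)\le\ell^4$. Then, for $H=\nabla^2\phi(y_0)$, every $y\in[y_1,y_2]$, and every unit vector $v$,*

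$$|\langle(\nabla^2\phi(y)-H)v,v\rangle|\le\tfrac12\langle Hv,v\rangle+C\ell^2.$$

*Proof.* The polynomials $\pi$ of degree at most three with $\pi\ge-1$ on $[-2,2]$ and $\pi(0),\pi(1)\le1$ form a bounded set. Otherwise, a normalized limit would be a nonzero polynomial of degree at most three, nonnegative on $[-2,2]$ and vanishing at $0$ and $1$. It would have two double zeros, which is impossible.

Apply this fact to the cubic Taylor polynomial of $\phi$ along the line through $y_1$ and $y_2$, whose error is $O(\ell^4)$. It gives $\phi(y)\le C\ell^4$. A second application gives $\phi(x_s)\le C\ell^4$ for $x_s=y_0+s(y-y_0)$ and $|s|\le2$.

Put $\psi(s)=\langle\nabla^2\phi(x_s)v,v\rangle$. The inequality

$$0\le\phi(x_s+\ell v)+\phi(x_s-\ell v)\le2\phi(x_s)+\ell^2\psi(s)+C\ell^4$$

shows that $\psi\ge-C\ell^2$ on $[-2,2]$. We also have $\psi(s)=\psi(0)+s\psi'(0)+O(\ell^2)$. Taking $s=\pm2$ gives $|\psi'(0)|\le\frac12\psi(0)+C\ell^2$. Taking $s=1$ finishes the proof. ∎

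### C.2 Proof of Theorem 4.2

By (7), $V_t\le Ct^{-p}+CD_t^2$. The descent inequality therefore gives $V_{t+1}\le(1-c)V_t+Ct^{-p}$ for some $c\in(0,1)$, so $V_t\le Ct^{-p}$. Also $V_t\ge\Phi(\widetilde x^t)-\Phi(x^*)\ge-Ct^{-p}$. Summing (7) and using (8), we get

$$\sum_{s\ge t}D_s^2=O(t^{-p}),\qquad |\Phi(y_t)-\Phi(x^*)|=O(t^{-p}). \tag{19}$$

Averaging over $[t/2,t]$ proves the best-iterate bound. The case $k=2$ follows from $D_t^2=O(t^{-p})$.

Let $k\in\{3,4\}$. Work in a smooth chart of $\mathcal A$ centered at $x^*$, and let $\phi$ represent $\Phi-\Phi(x^*)$. Put $\tau=t^{-p}$. For a small constant $c_0\in(0,1)$ and large $t$, let $N$ be the largest power of two with

$$N\le\min\{t/2,\ c_0\tau^{1-2\beta}\}.$$

Consider the window $|s-t|<N$. Lemma 3.3 gives (9). Summing (7) from $s+1$ to $s'$ and using (8) gives (10) with $\varsigma=O(\tau/t)$. By (19), the points $y_s$ in the window have diameter at most $C\sqrt{N\tau}$. These constants do not depend on $c_0$.

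We verify (11) with $H=\nabla^2\phi(y_t)$.

- If $k=3$, the Hessian varies on $Y$ by at most $C\sqrt{N\tau}\le Cc_0^{3/2}/N$.
- If $k=4$, Lemma C.1 applies with $\ell=C\tau^{1/4}$. Its additive error is at most $C\sqrt\tau\le Cc_0/N$.

In both cases (11) holds once $c_0$ is small. Theorem 4.1 now yields

$$\Theta_t^2\le CD_t^2\le C\tau/N\le C(\tau/t+\tau^{2\beta}).\qquad∎$$

### C.3 Proof of Corollary 4.3

Put $p=1/(2\bar\theta-1)>1$. Then $\varsigma_t=O(t^{-p-1})$ and $2\bar\theta p=p+1$. By (2) and (8), $(V_{t+1})_+\le CD_t^{1/\bar\theta}$ for large $t$. Hence (7) gives

$$V_{t+1}+c(V_{t+1})_+^{2\bar\theta}\le V_t+Ct^{-p-1}.$$

For large $B$, the sequence $Bt^{-p}$ satisfies the reverse inequality. The left side is increasing in $V_{t+1}$, so induction gives $V_t\le Bt^{-p}$.

Summing (7) also gives $V_t\ge-Ct^{-p}$ and $D_t^2=O(t^{-p})$. Thus $|\Phi(\widetilde x^t)-\Phi(x^*)|=O(t^{-p})$, and Theorem 4.2 gives (12). Both $\beta p$ and $(p+1)/2$ exceed $\beta$, so $T(\varepsilon)=o(\varepsilon^{-1/\beta})$. ∎

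## D THE EXAMPLES AND PROOF OF THEOREM 4.5

In this appendix, constants in $O(\cdot)$ depend only on $k,l,n$. The symbol $o(1)$ refers to $t\to\infty$ with $\alpha$ fixed. Positive constants written $c$ or $c_\alpha$ may depend on $\alpha$.

### D.1 The instances

Take $\mathcal M=\mathbb S^2\times\mathbb S^1$ for $k=3,4$, and $\mathcal M=\mathbb S^2\times\mathbb S^1\times\mathbb S^1$ for $k=2$. The retraction normalizes each factor. Let $z\in\mathbb C$ denote the first two ambient coordinates of $\mathbb S^2$, and let $u$ collect the first coordinate of each circle. Then $(z,u)$ is a chart at the product $x^*$ of the north poles. Put

$$L=2kl,\qquad w=\alpha^2|z|^{2l},\qquad \zeta=\operatorname{Re}(z^2)/|z|^2,\qquad v=u/w.$$

For $k=3,4$, define

$$W=\frac{u^k}{k}-\frac12w^{k-2}\Big(\frac12+\zeta\Big)u^2,\qquad F=\frac{|z|^L}{L}+W,\qquad R=0.$$

For $k=2$, define

$$W=\frac{u_1^2+u_2^2}{2}+2u_1u_2-w(1+\zeta)u_1-w(1-\zeta)u_2,$$

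$$F=\frac{|z|^L}{L}+W-u_1-u_2,\qquad R=|u_1|+|u_2|.$$

With $\mathbf i=\sqrt{-1}$, the components are

$$f_j=F+q_j,\qquad q_j=\tfrac12\operatorname{Re}(\bar h_jz^2),\qquad (h_0,\dots,h_{n-1})=(0,\,1,\,-2+\mathbf i,\,1-2\mathbf i,\,\mathbf i,\,0,\dots,0).$$

The gradient of $q_j$ is $h_j\bar z$, and

$$h_0=\sum_jh_j=\sum_jjh_j=0. \tag{20}$$

The $f_j$ are polynomials with average $F$, and their coefficients are bounded for $\alpha\le1$. Thus part (i) holds, and Proposition 3.1 applies for all small $\alpha$. We start at $z=\alpha^4$, with every entry of $v$ equal to $1$.

**The KL exponent.** Work near $x^*$. If $k=2$ and some $u_a<0$, then $\partial_{u_a}\Phi$ is close to $-2$, and (2) is immediate. In all other cases, $|\Phi|=O(\varrho)$ with $\varrho=|z|^L+\|u\|_\infty^k$. There are two possibilities.

- If $\|u\|_\infty\le4w$, then $\partial_zW=O(\alpha^4|z|^{L-1})$. Hence $|\partial_z\Phi|\ge\frac12|z|^{L-1}\ge c\varrho^\theta$.
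- Otherwise, the partial derivative in the entry of $u$ of largest modulus has modulus at least $\frac12\|u\|_\infty^{k-1}\ge c\varrho^\theta$.

This proves (2). The map sending $(x,\eta)\in T\mathcal M$ to the $(z,u)$ coordinates of $x+\eta$ is a submersion at $(x^*,0)$. Composition with a submersion preserves KL exponents (Li & Pong, 2018, Theorem 3.2), so $\Phi_0$ has exponent $\theta$ too.

**The type.** For $k=2,4$, Young's inequality gives

$$\Phi\ge|z|^L/L+\|u\|^k/8-O(w^k)$$

near $x^*$. When $k=2$, this uses $u_1u_2+(u_1)_-+(u_2)_-\ge0$ for $\|u\|_\infty\le1$. Since $w^k=\alpha^{2k}|z|^L$, the point $x^*$ is a strict local minimizer. Taking $\mathcal A=\mathcal M$ for $k=3,4$ shows that $x^*$ has type $k$.

### D.2 The trajectory spirals

Let $z_t,w_t,v_t,\zeta_t$ denote values at $\widetilde x^t$. Put $\rho_t=|z_t|$ and $\varphi_t=-\arg z_t$, choosing the argument with small increments. Then $\zeta_t=\cos2\varphi_t$.

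**Lemma D.1.** *For small $\alpha$ and each estimator in (3), $\rho_t$ is positive and decreasing, and the entries of $v_t$ lie in $[0,4]$. For some $\omega>0$ independent of $\alpha$ and all $t\ge2$,*

$$\frac{\rho_{t+1}}{\rho_t}=1-n\alpha(1+O(\alpha))\rho_t^{L-2},\qquad \varphi_{t+1}-\varphi_t=\omega\alpha^3(1+O(\alpha))\rho_t^{L-2}. \tag{21}$$

*If $k=2$, then $v_{t+1}-v_t=O(\alpha)$. If $k=3,4$, then $v_t>0$ and*

$$\log\frac{v_{t+1}}{v_t}=n\alpha w_t^{k-2}\Big(\frac12+\zeta_t-v_t^{k-2}+O(\rho_t)\Big). \tag{22}$$

*Proof.* We prove the following by induction over the inner steps, writing $+$ for the next point:

- $0<|z^+|<|z|$ and $|z^+-z|\le2\alpha|z|^{L-1}$;
- the entries of $v^+$ lie in $[0,4]$;
- if $k\ge3$, then $v^+>0$ and $|\log(v^+/v)|\le|z|$.

The projections, the subproblem, and the retraction all split over the factors of $\mathcal M$. In (3), the common part $F$ contributes the projection of an affine combination of values of $\nabla F$ from the current and preceding epochs. The absolute values of the weights sum to at most $3$. The parts $q_j$ affect only the sphere.

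*The sphere.* In the rest of this proof, subscripts on $z$ are within-epoch indices. Put $\rho=|z_0|\le\alpha^4$, $g=\rho^{L-2}z_0$, and $s_i=z_{i+1}-z_i$. By the induction hypothesis, each value of $\partial_zF$ in use equals $g+O(\alpha^4|g|)$. For $x,x'\in\mathbb S^2$, with $P_x$ the tangent projection,

$$\operatorname{grad}q_j(x)-P_x\operatorname{grad}q_j(x')=P_x\Big[\big(h_j\overline{(z-z')},0\big)-2q_j(z')(x-x')\Big].$$

A projection changes the $z$ component of a vector by $O(\rho)$ times its norm. The retraction changes the step by a relative error $O(\rho)$. Consequently,

$$s_i=-\alpha(g+\delta_i)+O(\alpha^4|g|), \tag{23}$$

where, using (20),

$$\delta_i=\begin{cases}h_i\overline{(z_i-z_0)}&\text{for SVRG},\\ \sum_{j=1}^ih_j\bar s_{j-1}&\text{for SARAH},\\ \lambda h_i\overline{(z_i-z_i')}+\frac1n\sum_jh_j\overline{(z_j'-z_0')}&\text{for SAGA and SAG}.\end{cases}$$

In each case $\delta_i=O(\alpha|g|)$. Hence $s_i=-\alpha g+O(\alpha^2|g|)$, which proves the first induction claim.

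*The circles.* Let $\widehat g$ be the affine combination of values of $\partial_uW$ for one circle. A tangent vector with first coordinate $\xi$ has squared norm $\xi^2/(1-u^2)$. Solving the scalar subproblem and normalizing gives

$$u^+=\big(1+O(\alpha^2\widehat g^{\,2})\big)\big[u-\alpha(1-u^2)\widehat g\,\big].$$

For $k=2$, the bracket is replaced by its positive part, because $u\ge0$ and $|\widehat g|<2$. Also $w^+/w=1+O(\alpha\rho^{L-2})$.

For $k=3,4$, the induction hypothesis gives

$$\widehat g=uw^{k-2}\big(v^{k-2}-\tfrac12-\zeta+O(\rho)\big).$$

Since $\rho^{L-2}/w^{k-2}=O(\alpha^{-4}\rho^2)=O(\rho)$, it follows that

$$\log(v^+/v)=\alpha w^{k-2}\big(\tfrac12+\zeta-v^{k-2}+O(\rho)\big).$$

The right side has modulus at most $|z|$, and it is negative when $v\ge3$. This proves the remaining induction claims. Summing over one epoch gives (22).

For $k=2$, we have $\widehat g=O(w)$, so $v$ changes by $O(\alpha)$ in each step. For the first circle, this implies

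$$\widehat g/w=v_1+2v_2-1-\zeta+O(\alpha).$$

Thus $v_1$ decreases if $v_1\ge3$, and otherwise remains below $4$. The second circle is treated in the same way. The induction is complete.

*The rotation.* Substitute $s_i=-\alpha g+O(\alpha^2|g|)$ into (23), and note that $g$ changes by a relative error $O(\alpha^4)$ between epochs. By (20), for $t\ge1$,

$$s_i=-\alpha g+\alpha^2a_i\bar g+O(\alpha^3|g|),$$

with $a_i$ as in the table below. Substitute once more, for $t\ge2$. For SAGA and SAG, $z_i-z_i'$ is a sum of $n$ consecutive steps, so it is independent of $i$ up to $O(\alpha^3|g|)$. Its contribution to $\sum_i\delta_i$ is therefore $O(\alpha^3|g|)$. For all four estimators the terms of order $\alpha$ cancel by (20), and

$$\sum_i\delta_i=\alpha^2\Omega g+O(\alpha^3|g|).$$

| Estimator | $a_i$ | $\Omega$ | $\omega:=\operatorname{Im}\Omega$ |
|---|---|---|---|
| SVRG | $ih_i$ | $\sum_{j<i}j\,h_i\bar h_j$ | $5$ |
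| SARAH | $\sum_{j\le i}h_j$ | $\sum_{j<i}(n-i)h_i\bar h_j$ | $2n-5$ |
| SAGA | $nh_i$ | $n\sum_{j<i}h_i\bar h_j$ | $2n$ |
| SAG | $h_i$ | $\sum_{j<i}h_i\bar h_j$ | $2$ |

To check the last column, note that $\bar h_j\sum_{i>j}h_i$ equals $-1$, $-3+\mathbf i$, $-2+\mathbf i$ for $j=1,2,3$. Similarly, $h_i\sum_{j<i}\bar h_j$ equals $-2+\mathbf i$, $-3+\mathbf i$, $-1$ for $i=2,3,4$. All other such terms vanish.

Summing (23), one epoch multiplies $z$ by

$$1-\alpha\rho^{L-2}\big(n+\alpha^2\Omega+O(\alpha^3)\big).$$

Taking the modulus and the argument proves (21). ∎

By (21), $\rho_t\asymp t^{-1/(L-2)}$, with constants depending on $\alpha$. The iterates therefore converge to $x^*$, which completes part (ii). Moreover, $\varphi_t$ eventually increases to infinity with increments tending to zero, and

$$w_t^{k-1}\asymp t^{-\beta L/(L-2)}=t^{-\beta/(2\theta-1)}. \tag{24}$$

### D.3 The rotation forces spikes

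Define a normalized residual by

$$\Lambda=w^{1-k}|\partial_uW|\quad(k=3,4),\qquad \Lambda=w^{-1}\max_{a=1,2}\big|\min\{u_a,\partial_{u_a}W\}\big|\quad(k=2).$$

Suppose $x$ is near $x^*$ and $\Theta_*(x)=\varepsilon$ is small. Then some point within distance $\varepsilon$ of $x$ has a subgradient whose projection onto $T_x\mathcal M$ has norm at most $\varepsilon$. This subgradient has only $(z,u)$ components, so its norm is at most $2\varepsilon$. For $k=2$, that forces $u\ge0$ at the point. In all cases, $w^{k-1}\Lambda\le2\varepsilon$ there. Since $w^{k-1}\Lambda$ is a locally Lipschitz function,

$$\Theta_*(\widetilde x^t)\ge c\,w_t^{k-1}\Lambda_t$$

for large $t$. By (24), it remains to show that $\Lambda_t$ does not tend to zero. Assume that it does.

**The case $k=2$.** Solving the complementarity equations $\Lambda=0$ gives three branches:

- $v=(1+\zeta,0)$ with $\zeta\ge-1/3$;
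- $v=(1/3-\zeta,\,1/3+\zeta)$ with $|\zeta|\le1/3$;
- $v=(0,1-\zeta)$ with $\zeta\le1/3$.

On all three, $\zeta=\psi(\xi)$, where $\xi=v_1-v_2$ and

$$\psi(\xi)=\begin{cases}\xi-1,&\xi\ge2/3,\\-\xi/2,&|\xi|\le2/3,\\ \xi+1,&\xi\le-2/3.\end{cases}$$

By compactness, $\zeta_t-\psi(\xi_t)\to0$.

Consider a late stretch on which $\zeta_t=\cos2\varphi_t$ decreases from $1-o(1)$ to $-1+o(1)$. On this stretch, $\xi_t$ moves from $2+o(1)$ to $-2+o(1)$ in steps of size $O(\alpha)$. When it first falls below $2/3$, we have $\zeta_t=-1/3+O(\alpha)+o(1)$. Later, when it first falls below $-2/3$, we have $\zeta_t=1/3+O(\alpha)+o(1)$. For small $\alpha$, this contradicts the decrease of $\zeta_t$.

**The cases $k=3,4$.** Here we use delayed loss of stability, a phenomenon known from slow–fast systems (Neishtadt, 1987). Put $b_t=\frac12+\cos2\varphi_t$, so that $\Lambda_t=v_t|v_t^{k-2}-b_t|$. By (21) and (22),

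$$\log\frac{v_{t+1}}{v_t}=K_t(\varphi_{t+1}-\varphi_t)\big(b_t-v_t^{k-2}+o(1)\big),\qquad K_t=(1+O(\alpha))\,C_\alpha\rho_t^{2-4l}, \tag{25}$$

for a constant $C_\alpha>0$.

Divide time into periods $\varphi_t\in[\pi/3,4\pi/3)+j\pi$. On the first third of a period, $-\frac12\le b_t\le0$. On the remainder $b_t\ge0$, and $b_t\ge1$ on an angular interval of length $\pi/3$.

Let $\bar K$ be the value of $C_\alpha\rho_t^{2-4l}$ at the end of the first third. It tends to infinity with $j$. By (21), $\rho_t$ decreases by a bounded factor during a period. Hence, for some $c_\alpha>0$,

$$c_\alpha\le K_t/\bar K\le1+O(\alpha)\ \text{ on the first third},\qquad 1-O(\alpha)\le K_t/\bar K\le1/c_\alpha\ \text{ afterwards}.$$

We first show that $v_t\to0$. Fix a small $\delta>0$ and follow a late period.

1. On the first third, $v_t^{k-1}\le\Lambda_t=o(1)$. By (25), $\log v_t$ falls by at least $c\bar K$ there.
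2. Over the next angle $\delta$, it rises by at most $2\delta\bar K/c_\alpha$. If $\delta$ is small enough, we still have $v_t=o(1)$.
3. From then until angle $\delta$ before the end of the period, $b_t$ is bounded away from zero. Since $\Lambda_t\to0$, the value $v_t$ is within $o(1)$ of $0$ or of $b_t^{1/(k-2)}$. Its increments tend to zero by (22), so it stays near $0$.
4. On the last angle $\delta$, we have $b_t\le2\delta$. Hence $v_t^{k-2}\le2\delta+o(1)$.

Since $\delta$ can be arbitrarily small, $v_t\to0$. But then (25) shows that, over each late period, $\log v_t$ increases by at least

$$\bar K\big(\pi/3-\pi/6-O(\alpha)-o(1)\big)>0.$$

This is incompatible with $v_t>0$ and $v_t\to0$.

Thus $\limsup_t\Lambda_t>0$ in all three cases, which proves the limit superior in part (iii). The bound on $T(\varepsilon)$ follows from $2\theta-1=1-1/(kl)$. ∎
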